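# Euclidean distances between clusterings: a classification of those defined by the confusion matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the criteria for comparing clusterings that depend only on the normalized confusion matrix. We determine all those that are positive definite kernels, or Euclidean distances, on data sets of every size. No continuity is assumed. Each such criterion is a sum of terms that sample finitely many points and compare features of the two clusterings on the sample. A feature can use which points fall together, the cluster sizes, and a coarsening that the two clusterings share exactly.

Three consequences follow. First, we obtain necessary and sufficient conditions for such a squared distance to be locally equivalent to the Misclassification Error, at a fixed number of clusters. Second, for clusterings with $K$ clusters of equal size, the $\chi^2$ distance is the smallest of these distances relative to its chance level. Up to scale, its square is also the unique best Euclidean approximation of the Misclassification Error on these clusterings. Third, no positive power of the Misclassification Error or of the variation of information is Euclidean, even for three clusters of equal size.

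**Keywords** Clustering · Comparing partitions · Positive definite kernel · $\chi^2$ distance · Misclassification error · Rand index

## 1 Introduction and motivation

### 1.1 Why look for Euclidean distances?

When a distance between clusterings comes from an inner product, clusterings can be averaged, passed to a kernel method (Vega-Pons et al. 2010), or relaxed to points of a convex set. The optimality intervals of Meilă and Zhang (2021) are obtained in the last way. A convex program bounds a Euclidean distance, and the bound is then converted into one on the Misclassification Error $d_{ME}$.

Meilă (2012) supplied this conversion for two squared Euclidean distances, the Hamming distance $d_H$ and the squared $\chi^2$ distance $d^2_{\chi^2}$. She proved that both are locally equivalent to $d_{ME}$. Her paper starts from the observation that clustering lacks the well understood Hilbert space geometry on which kernel methods rest.

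This raises a question that the study of particular distances cannot settle: which Euclidean geometries does the space of clusterings carry? Without an answer, one cannot tell whether local equivalence is an accident of two formulas, or whether some other Euclidean distance follows $d_{ME}$ more closely. We answer the question for all distances that, like those above, are functions of the normalized confusion matrix.

### 1.2 Earlier work

The model for our main theorem is Schoenberg's (1942) description of the continuous isotropic positive definite kernels on the Hilbert sphere. For a version without continuity, see Berg et al. (1984, Chap. 5).

The closest earlier result is due to Neretin (1992, 1996). He classified the *continuous* unitary representations of the group of measure preserving transformations, by extending them to Markov operators. For continuous kernels, an expansion like ours can be derived from that classification. We borrow the idea of the extension (Lemma 7), which belongs to the semigroup method of Ismagilov and Olshanski. However, we work with finite data sets and assume no continuity, and this produces further terms indexed by common coarsenings. Our proof does not use Neretin's classification. Its other borrowed tool is the orthogonal decomposition of Hoeffding (1948) and Efron and Stein (1981).

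Particular criteria have also been examined. Jakobsen (2014) showed that mutual information is not a positive definite kernel. Robertson (2026) studied which $f$-divergences give one near independence. Hutter (2025) and Hou (2026) proved non-Euclidean properties of the algorithmic information distance and of its powers.

### 1.3 A summary of the results

In the table, $F$ is any positive definite index and $d$ is any Euclidean distance, in the sense of Definition 1. Both are thus functions of the normalized confusion matrix, with the stated property for every sample size. The clusterings $X,Y$ have $K,K'$ clusters, and $\bar d(X)$ is the distance from $X$ to an independent copy of itself.

| Section | Result | Restriction |
|---|---|---|
| 3 (Theorem 5) | $F$ is a sum of sampling kernels | none |
| 4 (Theorem 10) | $d^2\ge \frac{\gamma^2}{2}\min(d_{ME},p_{min})$ with $\gamma=\gamma(X)>0$ | $K'\le K$; $d$ separates $X$ from the other clusterings with the same cluster sizes |
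| 5 (Theorem 11, Corollary 12) | exact conditions for local equivalence of $d^2$ and $d_{ME}$ | $K'=K$ |
| 6 (Theorem 13) | $d^2/\bar d^{\,2}\ge d^2_{\chi^2}/(K-1)$ | $K'=K$, equal cluster sizes |
| 6 (Corollary 14) | $d^2_{\chi^2}$ is the unique best approximation of $d_{ME}$, up to scale | $K'=K$, equal cluster sizes |
| 7 (Theorem 15) | no positive power of $d_{ME}$ or of the variation of information is Euclidean | $K'=K\ge3$; equal cluster sizes suffice |

## 2 Definitions and representation

Let $X=\{C_1,\dots,C_K\}$ and $Y=\{C'_1,\dots,C'_{K'}\}$ be clusterings of $n$ points. Their *normalized confusion matrix* has entries $p_{xy}=|C_x\cap C'_y|/n$, with marginals $p_x$ and $p'_y$. We call $p_x$ the size of $C_x$ and write $p_{min}=\min_x p_x$. The *profile* of $X$ is the multiset of its cluster sizes. We call $X$ *balanced* if these sizes are equal. We use

$$d_{ME}=1-\max_\pi\sum_x p_{x\pi(x)},\qquad \chi^2=\sum_{x,y}\frac{p_{xy}^2}{p_xp'_y},\qquad s_{XY}=\sum_{x,y}p_{xy}^2,$$

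where $\pi$ ranges over one-to-one matchings of clusters. Further, $d^2_{\chi^2}=\frac{K+K'}2-\chi^2$ and $d_H=\frac12(s_{XX}+s_{YY})-s_{XY}$.

Throughout, $\mathcal C$ is the class of all clusterings, of any number of points, whose profile lies in a fixed nonempty set. Examples are all clusterings, those with at most $K$ clusters, and the balanced ones with $K$ clusters.

**Definition 1** An *index* is a symmetric real function $F(X,Y)$ on $\mathcal C$ that depends only on the normalized confusion matrix, up to permutations of its rows and of its columns. It is *positive definite* if the matrix $[F(X_a,X_b)]$ is positive semidefinite for every finite family of clusterings of a common data set. An index $d$ is a *Euclidean distance* if for every such family there are vectors $v_a$ with $d(X_a,X_b)=\|v_a-v_b\|_2$.

We allow $d$ to vanish on distinct clusterings. We say that $d$ *separates* $X$ if $d(X,X')>0$ for every $X'\ne X$ with the profile of $X$.

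*Representing clusterings on an interval* We identify data point $i$ with $[\frac{i-1}n,\frac in)$. A *partition* will mean a partition of $[0,1)$ into finitely many nonempty sets, each a finite union of half-open intervals with rational endpoints. Finitely many partitions always come from a common data set. Auxiliary partitions need not belong to $\mathcal C$.

Let $\lambda$ denote length. Let $G$ be the group of bijections of $[0,1)$ that, for some $n$, permute the $n$ intervals above by translations. We use two elementary facts.

- **(G1)** If two labelled partitions have the same cluster sizes, some $g\in G$ maps each cluster of the first onto the corresponding cluster of the second.
- **(G2)** If $q$ is a nonnegative rational matrix with marginals $(p_x)$ and $(p'_y)$, some $g\in G$ *realizes* $q$, meaning that $\lambda(gC_x\cap C'_y)=q_{xy}$.

For (G2), cut each $C'_y$ into pieces of lengths $q_{xy}$ and apply (G1). In particular, exactly independent copies of a partition exist.

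**Lemma 2** *For every Euclidean distance $d$ there is a positive definite index $F$ with $d^2(X,Y)=F(X,X)+F(Y,Y)-2F(X,Y)$.*

*Proof* Fix a profile that occurs in $\mathcal C$. Put
$$F(X,Y)=\tfrac12\left[d^2(X,W)+d^2(Y,W)-d^2(X,Y)\right],$$
where $W$ has that profile and is independent of $X$ and of $Y$. This is an index. For a finite family, choose one $W$ independent of all its members. Then $F$ is the Gram matrix of the vectors $v_X-v_W$. □

We write $Z\preceq X$ if every block of $Z$ is a union of clusters of $X$. The number of blocks of $Z$ is $|Z|$, and $O$ is the partition with one block. The finest common coarsening of $X$ and $Y$ is $X\wedge Y$. The pair $X,Y$ is *connected* if $X\wedge Y=O$. Equivalently, the nonzero entries $p_{xy}$ form a connected bipartite graph.

*Representing confusion matrices as operators* Let $L(X)\subset L^2[0,1)$ be the space of functions that are constant on the clusters of $X$. Let $L_0(X)$ consist of those with mean zero. We write $a\otimes b$ for the operator $f\mapsto\langle b,f\rangle a$.

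**Definition 3** For $q$ as in (G2), the *transfer* from $X$ to $Y$ with *table* $q$ is the operator $M:L(X)\to L(Y)$ given by $(Mf)(y)=\sum_x q_{xy}f(x)/p'_y$.

Transfers are contractions and map $L_0(X)$ into $L_0(Y)$. They are closed under adjoints, products and rational convex combinations.

The transfer $M_{XY}$ with table $(p_{xy})$ is the orthogonal projection onto $L(Y)$, restricted to $L(X)$. Its norm on $L_0(X)$ is the *maximal correlation* $\sigma(X,Y)$. Since $L(X)\cap L(Y)=L(X\wedge Y)$, we have $\sigma<1$ exactly for connected pairs. On $L_0(X)$, the trace of $M_{XY}^*M_{XY}$ is $\chi^2-1$.

**Definition 4** Let $Z\preceq X$ be an *ordered* partition, meaning that its blocks are numbered. Let $u=(u_1,\dots,u_m)$ be points, with $m\ge0$. The *view* $v(X,Z,u)$ is the multiset that contains, for each cluster $C_x$, the triple
$$\big(p_x,\ \text{the number of the block of }Z\text{ containing }C_x,\ \{j:u_j\in C_x\}\big).$$

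A view contains neither cluster labels nor the identities of data points.

## 3 Positive definite implies sampling

**Theorem 5** *An index $F$ is positive definite if and only if there is a map $\phi$ from views to a Hilbert space such that*
$$F(X,Y)=\sum_{Z\preceq X\wedge Y}\ \sum_{m=0}^\infty\ \mathbb E\,\big\langle \phi(v(X,Z,U)),\ \phi(v(Y,Z,U))\big\rangle, \tag{3.1}$$
*the sum being finite when $X=Y$. Here $Z$ runs over the ordered common coarsenings, and $U=(U_1,\dots,U_m)$ consists of independent uniformly drawn points.*

*The map $\phi$ can be chosen centered: its mean is zero whenever one sample point is redrawn uniformly within its block of $Z$.*

For a connected pair, only $Z=O$ occurs. The next example shows how each ingredient of (3.1) arises.

**Example 6**

1. Take $Z=O$ and $m=2$. The feature "$u_1$ and $u_2$ share a cluster" gives $s_{XY}$, whose squared distance is $2d_H$. Dividing this feature by the size of the shared cluster gives $\chi^2$.
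2. The Jaccard index $s_{XY}/(s_{XX}+s_{YY}-s_{XY})$ equals $\sum_{k\ge1}s_{XY}^k(s_{XX}+s_{YY})^{-k}$. Its $k$-th term samples $2k$ points. The second factor is a positive definite kernel on profiles.
3. The number of clusters common to $X$ and $Y$ is a discontinuous positive definite index. Here $m=0$, and $\phi$ indicates that $Z$ has at most two blocks, the first of which is a cluster.

*Geometric ideas* A positive definite index places the clusterings in a Hilbert space on which permutations of the data act by rotations. Cut the data into $N$ strata of identical composition. The vector of a clustering then splits into orthogonal components, one for each set of strata. As $N\to\infty$, the components that involve $m$ strata behave like features of $m$ sampled points. The remaining components are destroyed by any amount of noise. We show that they record exact unions of clusters.

*Proof outline* Lemma 7 turns every transfer into an operator on the Hilbert space. Lemma 8 expands these operators in power series around conditional independence given $Z$. Lemma 9 separates the contributions of different $Z$.

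Let $F$ be positive definite. Let $H$ be the real Hilbert space spanned by vectors $\Phi(X)$, $X\in\mathcal C$, with $\langle\Phi(X),\Phi(Y)\rangle=F(X,Y)$. The group $G$ acts orthogonally on $H$ by $g\Phi(X)=\Phi(gX)$.

For a partition $W$, let $G_W$ be the subgroup that maps each block of $W$ onto itself. Let $H_W$ be the space of vectors fixed by $G_W$, and $P_W$ the orthogonal projection onto it. Then $\Phi(X)\in H_X$, and $H_Z\subseteq H_X$ when $Z\preceq X$.

For a transfer $M$ from $X$ to $Y$, define
$$T(M):H_X\to H_Y,\qquad T(M)\xi=P_Y\,g\xi,$$
where $g$ realizes the table of $M$.

**Lemma 7** *The contraction $T(M)$ does not depend on the choice of $g$. Moreover $T(I)=I$, $T(M^*)=T(M)^*$ and $T(M'M)=T(M')T(M)$.*

*Proof* Suppose $g$ and $\tilde g$ realize the same table. By (G1), applied to the sets $gC_x\cap C'_y$, some $h\in G_Y$ satisfies $hgC_x=\tilde gC_x$ for all $x$. Thus $\tilde g\in hgG_X$, and $T(M)$ is well defined. The identity realizes the table of $I$, and $g^{-1}$ realizes the table of $M^*$.

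Now let $M$ go from $X$ to $W$ and $M'$ from $W$ to $Y$. Let $g,g'$ realize the tables of $M,M'^*$. For $\xi\in H_X$ and $\eta\in H_Y$,
$$\langle T(M')T(M)\xi,\eta\rangle=\langle P_Wg\xi,\ P_Wg'\eta\rangle .$$

For any $\zeta\in H$, the closed convex hull of the orbit $G_W\zeta$ has a unique element of least norm, which is therefore fixed by $G_W$. All elements of the hull have projection $P_W\zeta$, so this element is $P_W\zeta$. Hence there are finite convex combinations
$$a=\sum_i\alpha_i\,h_ig\xi,\qquad b=\sum_j\alpha'_j\,h'_jg'\eta,\qquad h_i,h'_j\in G_W,$$
within $\varepsilon$ of $P_Wg\xi$ and $P_Wg'\eta$ respectively.

Let $A$ be the common refinement of $W$ and the partitions $h_igX$. Let $B$ be that of $W$ and the partitions $h'_jg'Y$. By (G2), some $h\in G_W$ makes $hA$ and $B$ conditionally independent given $W$. For all $i,j$, the confusion matrix of $hh_igX$ and $h'_jg'Y$ is then the table of $M'M$. Therefore $\langle ha,b\rangle=\langle T(M'M)\xi,\eta\rangle$.

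Since $h$ fixes $P_Wg\xi$, the vector $ha$ is also within $\varepsilon$ of $P_Wg\xi$. Let $\varepsilon\to0$. □

Fix a partition $Z$. For $X,Y\succeq Z$, let $\mathcal M_Z(X,Y)$ be the set of transfers whose table vanishes unless $x$ and $y$ lie in the same block of $Z$. Let $E\in\mathcal M_Z(X,Y)$ be conditional expectation given $Z$. Within a block $z$, its table is $p_xp'_y/\lambda(z)$. We use the same letter $E$ for all $X,Y$, so that $ME=EM=E$ for $M\in\mathcal M_Z$.

Consider tuples $(X,\xi,\mathbf x)$, where $X\succeq Z$, $\xi\in H_X$, and $\mathbf x=(x_1,\dots,x_m)$ is a list of clusters of $X$. Two tuples are *compatible* if their lists have the same length and visit the same blocks of $Z$ in the same order.

**Lemma 8** *There is a positive semidefinite kernel $\kappa$ on tuples, zero on incompatible pairs, with the following properties. For $\xi\in H_X$, $\eta\in H_Y$ and $M\in\mathcal M_Z(X,Y)$ with table $q$, put*
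$$f(M)=\langle T(M)\xi,\eta\rangle,\qquad \beta_m(M)=\sum_{\mathbf x,\mathbf y}q_{x_1y_1}\cdots q_{x_my_m}\ \kappa\big((X,\xi,\mathbf x),(Y,\eta,\mathbf y)\big).$$

1. *We have $\sum_m\sup_M|\beta_m(M)|\le\|\xi\|\|\eta\|$, and for rational $0\le t<1$,*
$$f\big(E+t(M-E)\big)=\sum_{m\ge0}t^m\beta_m(M). \tag{3.2}$$
2. *The values $\kappa((X,\xi,\cdot),(Y,\eta,\cdot))$ are determined by $f$, regarded as a function of the table.*
3. *The kernel has mean zero when one $x_j$ is drawn within a block of $Z$ with probability proportional to its size.*

*Proof* **Strata.** Let $X^N$ be the partition with clusters $(j-1+C_x)/N$, for $j=1,\dots,N$ and all $x$. Then $L(X^N)=L(X)^N$. The map $\Delta:a\mapsto(a,\dots,a)$ is a transfer with $\Delta^*\Delta=I$.

For $M_1,\dots,M_N\in\mathcal M_Z(X,Y)$, the direct sum $\mathbf M=M_1\oplus\dots\oplus M_N$ is a transfer from $X^N$ to $Y^N$. It satisfies $\Delta^*\mathbf M\Delta=\frac1N\sum_jM_j$.

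Let $e_j=T(I\oplus\dots\oplus E\oplus\dots\oplus I)$, with $E$ in position $j$. By Lemma 7, the $e_j$ are commuting orthogonal projections. Both $T(\mathbf M)e_j$ and $e_jT(\mathbf M)$ equal the operator obtained by replacing $M_j$ with $E$. For $J\subseteq[N]$ put
$$\xi_J=\prod_{j\in J}(I-e_j)\prod_{j\notin J}e_j\ T(\Delta)\xi,$$
and define $\eta_J$ likewise. Then
$$f\Big(\frac1N\sum_jM_j\Big)=\sum_J\langle T(\mathbf M)\xi_J,\eta_J\rangle,\qquad \sum_J\|\xi_J\|^2=\|\xi\|^2. \tag{3.3}$$

The term for $J$ depends only on $(M_j)_{j\in J}$, and it vanishes if one of these equals $E$. Permutations of the strata are orthogonal transfers that leave $\Delta$ unchanged. Hence $\|\xi_J\|$ depends only on $m=|J|$, and the term for $J$ is one symmetric function of its $m$ arguments, the same for all $J$ of that size.

Let $b_{m,N}$ be $\binom Nm$ times this function, and let $\omega_{m,N}(\xi)=\binom Nm\|\xi_{[m]}\|^2$. Set both to zero for $m>N$. We have
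$$|b_{m,N}|\le\sqrt{\omega_{m,N}(\xi)\,\omega_{m,N}(\eta)},\qquad \sum_m\omega_{m,N}(\xi)=\|\xi\|^2.$$

**Passing to the limit.** Let $N\to\infty$ along one fixed free ultrafilter on the factorials, and let $b_m=\lim b_{m,N}$. The last display and the Cauchy–Schwarz inequality give $\sum_m\sup|b_m|\le\|\xi\|\|\eta\|$.

Take transfers $M_1,\dots,M_k\in\mathcal M_Z(X,Y)$ and rational numbers $t_1,\dots,t_k\ge0$ with sum $t<1$. In (3.3), assign $M_a$ to $t_aN$ strata and $E$ to the others. The terms with $|J|=m$ add up to the mean of $b_{m,N}$ over $m$ strata drawn without replacement. Their total is at most $t^m\|\xi\|\|\eta\|$ in absolute value, uniformly in $N$. We may therefore pass to the limit term by term:
$$f\Big(E+\sum_at_a(M_a-E)\Big)=\sum_m\ \sum_{a_1,\dots,a_m}t_{a_1}\cdots t_{a_m}\,b_m(M_{a_1},\dots,M_{a_m}). \tag{3.4}$$

**Multilinearity.** The right side of (3.4) is a power series that converges for $\sum_a|t_a|<1$. Its coefficients are determined by its values at nonnegative rational points. For $k=m$, the coefficient of $t_1\cdots t_m$ is $m!\,b_m(M_1,\dots,M_m)$. Thus $f$ determines $b_m$.

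Suppose $M_1=\alpha M'+(1-\alpha)M''$ with rational $\alpha\in[0,1]$. Apply (3.4) also to $M',M'',M_2,\dots,M_m$, with weights $\alpha t_1,(1-\alpha)t_1,t_2,\dots,t_m$. The left side is unchanged. Comparing the coefficients of $t_1\cdots t_m$ gives
$$b_m(M_1,\dots)=\alpha\, b_m(M',\dots)+(1-\alpha)\,b_m(M'',\dots).$$

So $b_m$ is affine over $\mathbb Q$ in each argument, and it vanishes when an argument equals $E$. The table of $E$ is positive on all cells allowed in $\mathcal M_Z(X,Y)$, so $E$ is a relative interior point. It follows that
$$b_m(M_1,\dots,M_m)=B_m(M_1-E,\dots,M_m-E)$$
for a unique multilinear form $B_m$ on the real span of $\mathcal M_Z(X,Y)-E$.

For a cluster $x$ in a block $z$, put $\delta_x=1_{C_x}/p_x-1_z/\lambda(z)$. If $x$ and $y$ lie in the same block, $\delta_y\otimes\delta_x$ belongs to that span. On compatible pairs define
$$\kappa\big((X,\xi,\mathbf x),(Y,\eta,\mathbf y)\big)=B_m(\delta_{y_1}\otimes\delta_{x_1},\dots,\delta_{y_m}\otimes\delta_{x_m}).$$
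Since $M-E=(I-E)M(I-E)=\sum_{x,y}q_{xy}\,\delta_y\otimes\delta_x$, we get $\beta_m(M)=b_m(M,\dots,M)$. This proves parts 1 and 2. Part 3 follows from $\sum_{x\in z}p_x\delta_x=0$.

**Positivity.** It suffices to treat a finite family of mutually compatible tuples, whose lists visit the blocks $z_1,\dots,z_m$. Let $W$ split every block $z$ into two halves. Let $r_z$ equal $+1$ and $-1$ on these halves and $0$ elsewhere.

For a cluster $x$ in $z$, put $V_x=E+\varepsilon\,r_z\otimes\delta_x$. A single small rational $\varepsilon>0$ ensures $V_x\in\mathcal M_Z(X,W)$ throughout the family. For $x,y$ in the same block $z$,
$$V_y^*V_x=E+\varepsilon^2\lambda(z)\,\delta_y\otimes\delta_x .$$
Let $\mathbf V_{\mathbf x}=V_{x_1}\oplus\dots\oplus V_{x_m}\oplus E\oplus\dots\oplus E$. By Lemma 7,
$$\varepsilon^{2m}\prod_j\lambda(z_j)\cdot\kappa\big((X,\xi,\mathbf x),(Y,\eta,\mathbf y)\big)=\lim_N\binom Nm\big\langle T(\mathbf V_{\mathbf x})\xi_{[m]},\ T(\mathbf V_{\mathbf y})\eta_{[m]}\big\rangle .$$
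The right side is a limit of Gram matrices. □

Formula (3.2) can fail at $t=1$. The next lemma describes the failure.

**Lemma 9** *There are orthogonal projections $Q_Z$ on $H$, one for each partition $Z$, with the following properties.*

1. *If $X,Y\succeq Z$, then $Q_ZH_X\subseteq H_X$, and in the notation of Lemma 8, $\langle T(M)Q_Z\xi,\eta\rangle=\sum_m\beta_m(M)$. This is a continuous function of $M\in\mathcal M_Z(X,Y)$.*
2. *$Q_X$ is the identity on $H_X$, and $gQ_Zg^{-1}=Q_{gZ}$ for $g\in G$.*
3. *$Q_ZQ_{Z'}=Q_{Z\wedge Z'}$.*

*Proof* For $X\succeq Z$ and rational $0\le t<1$, let $S_t=S^Z_t=E+t(I-E)$ act on $L(X)$. By Lemma 8, $\langle T(S_t)\xi,\eta\rangle$ is the restriction of a continuous function on $[0,1]$. Define $Q_Z$ on $H_X$ as the weak limit of $T(S_t)$ as $t\uparrow1$. It is self-adjoint.

We have $T(S_s)T(S_t)=T(S_{st})$. Letting $s\uparrow1$ gives $Q_ZT(S_t)=T(S_t)=T(S_t)Q_Z$. Letting $t\uparrow1$ then gives $Q_Z^2=Q_Z$. The convergence is strong, because
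$$\|T(S_t)\xi-Q_Z\xi\|^2=\big\langle(T(S_{t^2})-2T(S_t)+Q_Z)\xi,\ \xi\big\rangle\to0 .$$

For $M\in\mathcal M_Z(X,Y)$ we have $MS_t=S_tM=E+t(M-E)$. When $X\preceq Y$, the operator $T(M_{XY})$ is the inclusion of $H_X$ in $H_Y$. So the definitions of $Q_Z$ on the different spaces $H_X$ agree. These spaces form a directed family with dense union, and $Q_Z$ extends to $H$.

Part 1 follows by letting $t\uparrow1$ in (3.2). The resulting series is a uniformly convergent series of polynomials in the table. Part 2 is immediate from the construction.

For part 3, let $Z_0=Z\wedge Z'$, take any $X\succeq Z,Z'$, and put $M=S_t^ZS_t^{Z'}$ with $0<t<1$. Then $M\in\mathcal M_{Z_0}(X,X)$. The table of $M^*M$ is positive on the diagonal, and at every pair of clusters that share a block of $Z$ or of $Z'$. Hence the table of some power $(M^*M)^k$ is positive throughout each block of $Z_0$. Consequently
$$(M^*M)^k=M'S_s^{Z_0}$$
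for some rational $s<1$ and some $M'\in\mathcal M_{Z_0}(X,X)$.

If $\xi\in H_X$ and $Q_{Z_0}\xi=0$, it follows that $(T(M)^*T(M))^k\xi=0$, and so $T(M)\xi=0$. Thus $T(M)=T(M)Q_{Z_0}$ on $H_X$. As $t\uparrow1$, the left side tends strongly to $Q_ZQ_{Z'}$. Since $M\to I$, part 1 shows that the right side tends weakly to $Q_{Z_0}$. □

*Proof of Theorem 5* Given $\phi$, let $\phi_{X,Z,m}$ be the function $u\mapsto\phi(v(X,Z,u))$ on $[0,1)^m$ if $Z\preceq X$, and zero otherwise. Then (3.1) reads
$$F(X,Y)=\sum_{Z,m}\langle\phi_{X,Z,m},\phi_{Y,Z,m}\rangle .$$
This is an inner product, so the condition is sufficient.

Conversely, let $F$ be positive definite. The projections $Q_Z$ commute by Lemma 9. Put
$$R_Z=Q_Z\prod_{Z'\prec Z}(I-Q_{Z'}).$$
If $Z\neq Z'$, then $Z\wedge Z'$ is strictly coarser than at least one of them, so $R_ZR_{Z'}=R_ZQ_{Z\wedge Z'}R_{Z'}=0$. The range of $Q_X$ is spanned by the range of $R_X$ and the ranges of the $Q_Z$ with $Z\prec X$. By induction, $Q_X=\sum_{Z\preceq X}R_Z$.

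Put $\xi_{X,Z}=R_Z\Phi(X)$ for $Z\preceq X$. Then, summing over unordered $Z$,
$$F(X,Y)=\sum_{Z\preceq X\wedge Y}\langle\xi_{X,Z},\xi_{Y,Z}\rangle .$$
The vector $\xi_{X,Z}$ lies in $H_X$ and is fixed by $Q_Z$. Part 1 of Lemma 9, with $M=M_{XY}$, gives
$$\langle\xi_{X,Z},\xi_{Y,Z}\rangle=\sum_m\mathbb E\ \kappa\big((X,\xi_{X,Z},X(U)),\ (Y,\xi_{Y,Z},Y(U))\big), \tag{3.5}$$
where $X(U)$ lists the clusters of the sample points.

We claim that, once $Z$ is ordered, $\kappa((X,\xi_{X,Z},X(u)),(Y,\xi_{Y,Z},Y(u')))$ depends only on the views of $(X,Z,u)$ and $(Y,Z,u')$. Let $(\tilde X,\tilde Z,\tilde u)$ and $(\tilde Y,\tilde Z,\tilde u')$ have the same two views. By (G1) there are $g,g'\in G$ that both carry the ordered $Z$ to $\tilde Z$, with $gX=\tilde X$ and $g'Y=\tilde Y$, and that match the sampled clusters. By Lemma 9, they carry $\xi_{X,Z}$ and $\xi_{Y,Z}$ to $\xi_{\tilde X,\tilde Z}$ and $\xi_{\tilde Y,\tilde Z}$. If $h$ realizes a table for $X,Y$, then $g'hg^{-1}$ realizes it for $\tilde X,\tilde Y$. So the function $f$ of Lemma 8 is the same in both cases, and part 2 of that lemma proves the claim.

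Define a kernel on views as follows. If two views have the same ordered block sizes and compatible samples, its value is $\kappa/|Z|!$. Otherwise its value is zero. Finitely many views with the same ordered block sizes can be realized over a single $Z$, so this kernel is positive semidefinite. Let $\phi$ be its feature map.

Each $Z$ has $|Z|!$ orderings, so (3.5) becomes (3.1). The map $\phi$ is centered by part 3 of Lemma 8. □

*The order of a distance* From now on $\phi$ is centered and $X$ has $K\ge2$ clusters. The function $\phi_{X,Z,m}$ is then a vector-valued element of $L_0(X)^{\otimes m}$. As a function of cluster labels, it is determined by the cluster sizes and by the way $Z$ groups the clusters. Define
$$w_m(X)=\|\phi_{X,O,m}\|^2,\qquad w_\infty(X)=\sum_{Z\ne O}\sum_m\|\phi_{X,Z,m}\|^2,\qquad w(X)=w_\infty(X)+\sum_{1\le m<\infty}w_m(X).$$

By Lemma 2, every Euclidean distance has the form
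$$d^2(X,Y)=\sum_{Z,m}\|\phi_{X,Z,m}-\phi_{Y,Z,m}\|^2. \tag{3.6}$$

For rational $0\le t<1$, let $X_t$ be a noisy copy of $X$, with confusion matrix $t\,\mathrm{diag}(p)+(1-t)pp^T$. This pair is connected, and its transfer multiplies $L_0(X)$ by $t$. Therefore
$$d^2(X,X_t)=2w_\infty(X)+2\sum_{1\le m<\infty}w_m(X)(1-t^m). \tag{3.7}$$

So the weights $w_m$, $1\le m\le\infty$, can be read off from the response of $d$ to noise. The *chance level* is $\bar d^{\,2}(X)=d^2(X,X_0)=2w(X)$. The *total order* is $\mu(X)=\sum_m m\,w_m(X)$, with the convention that $\mu(X)=\infty$ if $w_\infty(X)>0$.

## 4 Small $d$ implies small $d_{ME}$

Theorems 9 and 27 of Meilă (2012) bound $d_{ME}$ by $d^2_{\chi^2}$ and by $d_H$, below the threshold $p_{min}$. A bound of the same form holds for every separating Euclidean distance.

**Theorem 10** *Let $d$ be a Euclidean distance and let $X\in\mathcal C$. There are points $a_1,\dots,a_K\in\mathbb R^{K-1}$, depending only on $d$ and the cluster sizes, with $\sum_xp_xa_x=0$ and $\sum_xp_x\|a_x\|^2=\frac12\bar d^{\,2}(X)$, such that for all $Y\in\mathcal C$*
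$$d^2(X,Y)\ \ge\ \sum_y\frac1{p'_y}\sum_{x<x'}p_{xy}\,p_{x'y}\,\|a_x-a_{x'}\|^2. \tag{4.1}$$
*Let $\gamma=\min_{x\ne x'}\|a_x-a_{x'}\|$. If $K'\le K$, then*
$$d^2(X,Y)\ \ge\ \tfrac12\gamma^2\min\big(d_{ME}(X,Y),\ p_{min}\big). \tag{4.2}$$
*Moreover, $\gamma>0$ if and only if $d$ separates $X$.*

The right side of (4.1) is the $K$-means loss of $Y$, per point, on the data obtained by placing cluster $C_x$ at $a_x$.

*Proof* For a symmetric operator $A$ on $L_0(X)$, let $A_j$ denote $A$ acting on the $j$-th sample point. Let $\Pi_Z$ be the projection onto $L_0(Z)$. For $Z\preceq X$ and $(Z,m)\ne(O,0)$, write $\psi=\phi_{X,Z,m}$ and put
$$\tau_{Z,m}(A)=\frac1{m+|Z|-1}\Big[\sum_{j=1}^m\langle A_j\psi,\psi\rangle+\|\psi\|^2\operatorname{trace}(\Pi_ZA)\Big].$$
This functional is linear and positive, and $\tau_{Z,m}(I)=\|\psi\|^2$. Hence $\sum_{Z,m}\tau_{Z,m}(A)=\operatorname{trace}(\Sigma A)$ for a positive semidefinite $\Sigma$ of trace $w(X)$. Write $\Sigma=\sum_{k=1}^{K-1}f_k\otimes f_k$ with $f_k\in L_0(X)$, and let $a_x=(f_k(x))_k$. These points have the stated mean and variance.

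Let $M=M_{XY}$ and $A=I-M^*M$, so that $0\le A\le I$. We claim that the $(Z,m)$ term of (3.6) is at least $\tau_{Z,m}(A)$. If $Z\not\preceq Y$, the term equals $\|\psi\|^2$ and the claim is clear.

If $Z\preceq Y$, then $\Pi_ZA=0$. Also $\phi_{Y,Z,m}$ depends only on the $Y$-labels of the sample, and $M^{\otimes m}\psi$ is the projection of $\psi$ onto such functions. So for each $j$ the term is at least
$$\|\psi\|^2-\|M^{\otimes m}\psi\|^2\ \ge\ \|\psi\|^2-\|M_j\psi\|^2=\langle A_j\psi,\psi\rangle .$$
This proves the claim. Summing over $(Z,m)$ gives
$$d^2(X,Y)\ge\operatorname{trace}(\Sigma A)=\sum_k\|f_k-Mf_k\|^2 .$$
The last expression is the mean conditional variance of $a_X$ given $Y$, which is the right side of (4.1).

Let $e=1-\sum_y\max_xp_{xy}$. The right side of (4.1) is at least
$$\frac{\gamma^2}2\sum_y\Big(p'_y-\sum_x\frac{p_{xy}^2}{p'_y}\Big)\ge\frac{\gamma^2}2\,e .$$
Choose a maximizing row in each column. A row $x$ that is never chosen contributes $p_x$ to $e$. So if $e<p_{min}$, every row is chosen. When $K'\le K$, the choice is then a bijection and $d_{ME}\le e$. This proves (4.2). It also shows that $\gamma>0$ implies separation.

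Finally, suppose $a_x=a_{x'}$ with $x\ne x'$. Take $A=h\otimes h$ with $h=1_{C_x}/p_x-1_{C_{x'}}/p_{x'}$. Then $\operatorname{trace}(\Sigma A)=\|a_x-a_{x'}\|^2=0$, so every $\tau_{Z,m}(A)$ vanishes. Thus, whenever $\phi_{X,Z,m}\neq0$, the clusters $x,x'$ lie in one block of $Z$, and the function is unchanged when a sample point moves from $C_x$ to $C_{x'}$.

If $g\in G$ moves only points of $C_x\cup C_{x'}$, then $X$ and $gX$ therefore have the same features, and $d(X,gX)=0$. Such a $gX$ can be distinct from $X$ and arbitrarily close to it in $d_{ME}$. □

## 5 When small $d_{ME}$ implies small $d$

The converse bound does not always hold. Whether it does is decided by the total order.

**Theorem 11** *Let $d$ be a Euclidean distance and let $X\in\mathcal C$.*

1. *If $\mu(X)=\infty$, then $d^2(X,X_t)/d_{ME}(X,X_t)\to\infty$ as $t\uparrow1$.*
2. *If $\mu(X)<\infty$, there are finite costs $c_{xy}=c_{yx}\ge0$ such that*
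$$d^2(X,Y)=\sum_{x\ne y}c_{xy}\,p_{xy}+o\big(d_{ME}(X,Y)\big) \tag{5.1}$$
*as $d_{ME}(X,Y)\to0$. Here $Y$ has the profile of $X$ and is labelled by an optimal matching.*

At fixed cluster sizes, a squared Euclidean distance of finite total order is thus, to first order, a cost-weighted misclassification error.

*Proof* Part 1 follows from (3.7), since $0<d_{ME}(X,X_t)\le1-t$ and $(1-t^m)/(1-t)$ increases to $m$.

For part 2, let $\varepsilon=d_{ME}(X,Y)$. Matched clusters differ in size by at most $\varepsilon$. The two profiles are equal, so for small $\varepsilon$ matched clusters have exactly the same size. Then $\phi_{X,O,m}$ and $\phi_{Y,O,m}$ are the same function $\psi_m$ of the labels. Identify $L(Y)$ with $L(X)$ through the labels, and let $M=M_{XY}$. Since $w_\infty(X)=0$,
$$d^2(X,Y)=\sum_mD_m,\qquad D_m=\mathbb E\|\psi_m(\mathbf x)-\psi_m(\mathbf y)\|^2=2\big\langle(I-M^{\otimes m})\psi_m,\psi_m\big\rangle,$$
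where the pairs $(x_j,y_j)$ are drawn independently from the confusion matrix.

For $\theta=\varepsilon/p_{min}\le1$, we have $p_{xx}\ge(1-\theta)p_x$. Hence $M=(1-\theta)I+\theta M'$ for a transfer $M'$. It follows that $\|I-M^{\otimes m}\|\le m\|I-M\|\le2m\theta$, and so
$$0\le D_m\le4\,m\,w_m(X)\,\varepsilon/p_{min}. \tag{5.2}$$

Put
$$c^{(m)}_{xy}=\sum_{j=1}^m\mathbb E\big\|\psi_m(\dots,x,\dots)-\psi_m(\dots,y,\dots)\big\|^2,$$
where $x$ and $y$ occupy position $j$. The other labels are common to both terms and are drawn independently from $(p_x)$. By the Cauchy–Schwarz inequality, $c^{(m)}_{xy}\le2m\,w_m(X)/p_{min}$. So $c_{xy}=\sum_mc_{xy}^{(m)}$ is finite.

For fixed $m$, the lists $\mathbf x$ and $\mathbf y$ differ in two or more positions with probability $O(\varepsilon^2)$, and $p_{xx}=p_x+O(\varepsilon)$. Therefore
$$D_m=\sum_{x\ne y}c^{(m)}_{xy}p_{xy}+O(\varepsilon^2).$$
By (5.2) and the bound on $c^{(m)}_{xy}$, the terms with $m>m_0$ contribute at most $(4\varepsilon/p_{min})\sum_{m>m_0}m\,w_m(X)$ to either side of (5.1). Letting $\varepsilon\to0$ and then $m_0\to\infty$ proves (5.1). □

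We now allow the cluster sizes to change. Say that $d^2$ is *locally equivalent to $d_{ME}$ at $X$* if there are $\alpha,\beta>0$ with
$$\alpha\,d_{ME}(X,Y)\le d^2(X,Y)\le\beta\,d_{ME}(X,Y)$$
for all $Y\in\mathcal C$ that have $K$ clusters and are close enough to $X$ in $d_{ME}$.

**Corollary 12** *A squared Euclidean distance is locally equivalent to $d_{ME}$ at $X$ if and only if the following three conditions hold.*

1. *$d$ separates $X$.*
2. *$\mu(X)<\infty$.*
3. *There is a constant $c$ such that every vector $p'$ of $K$ cluster sizes that is allowed in $\mathcal C$ and close enough to $p$ belongs to some $Y^*$ with $d_{ME}(X,Y^*)+d^2(X,Y^*)\le c\|p-p'\|_1$.*

The third condition is needed because Theorem 5 places no restriction on how features depend on cluster sizes.

*Proof* Assume local equivalence. The end of the proof of Theorem 10 shows that $\gamma>0$, which gives condition 1. Theorem 11 gives condition 2. For condition 3, obtain $Y^*$ from $X$ by moving a total mass of $\frac12\|p-p'\|_1$.

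Conversely, the lower bound is (4.2). For the upper bound, let $\varepsilon=d_{ME}(X,Y)$ be small. With optimally matched labels, $\|p-p'\|_1\le2\varepsilon$. Take $Y^*$ from condition 3 and $g\in G$ with $gY^*=Y$.

Both $d_{ME}(gX,Y)$ and $d^2(gX,Y)$ are $O(\varepsilon)$. Since $d_{ME}$ is a metric, $d_{ME}(X,gX)=O(\varepsilon)$, and then $d^2(X,gX)=O(\varepsilon)$ by Theorem 11. The triangle inequality for $d$ gives $d^2(X,Y)=O(\varepsilon)$. □

## 6 The relation between $d$ and $d_{\chi^2}$

The bounds of this section are global. Let $F_0(X,Y)$ be the value of $F$ on an independent pair with the profiles of $X$ and $Y$. This is the term of (3.1) with $Z=O$ and $m=0$. Hence $w(X)=F(X,X)-F_0(X,X)$.

**Theorem 13** *Let $F$ be a positive definite index, and let $X,Y\in\mathcal C$ be balanced with $K,K'\ge2$. Then*
$$|F(X,Y)-F_0(X,Y)|\ \le\ \frac{\chi^2-1}{\sqrt{(K-1)(K'-1)}}\ \sqrt{w(X)\,w(Y)}, \tag{6.1}$$
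*with equality for $F=\chi^2$. If moreover $K'=K$, every Euclidean distance satisfies*
$$\frac{d^2(X,Y)}{\bar d^{\,2}(X)}\ \ge\ \frac{d^2_{\chi^2}(X,Y)}{K-1}, \tag{6.2}$$
*provided that $\bar d(X)>0$.*

For balanced clusterings with $K'=K$, the ratio $(\chi^2-1)/(K-1)$ is the large sample form of the adjusted Rand index of Hubert and Arabie (1985). On such clusterings, therefore, no positive definite index reports more agreement than the adjusted Rand index, once it is adjusted for chance.

*Proof* Let $M$ be $M_{XY}$ restricted to $L_0(X)$. Put $\rho=(\chi^2-1)/(K-1)$ and $\rho'=(\chi^2-1)/(K'-1)$.

An operator on $L_0(X)$ that commutes with all permutations of the labels is a multiple of the identity. So the average of $M^*M$ over conjugation by these permutations is $\rho I$. Since $X$ is balanced, permuting its labels does not change any view. This has three consequences.

First, $\phi_{X,O,1}$ is constant and centered, so it is zero.

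Second, let $m\ge2$. Apply $M$ to the first sample point of $\phi_{X,O,m}$, apply $M^*$ to the second sample point of $\phi_{Y,O,m}$, and bound the remaining factors by 1:
$$\big|\langle M^{\otimes m}\phi_{X,O,m},\ \phi_{Y,O,m}\rangle\big|\le\|M_1\phi_{X,O,m}\|\ \|M^*_2\phi_{Y,O,m}\|=\sqrt{\rho\,w_m(X)\cdot\rho'\,w_m(Y)} .$$
The equality holds because both features are invariant under permutations of the labels.

Third, put $w_Z(X)=\sum_m\|\phi_{X,Z,m}\|^2$. If $Z\preceq X\wedge Y$, then $M^*M$ is the identity on $L_0(Z)$. Hence
$$\sum_{O\ne Z\preceq X\wedge Y}w_Z(X)\ \le\ \sum_{O\ne Z\preceq X}w_Z(X)\,\frac{\operatorname{trace}(\Pi_ZM^*M)}{|Z|-1}\ =\ \rho\,w_\infty(X).$$
The equality holds because $w_Z(X)$ is unchanged when the clusters of $X$ are permuted. The same bound holds for $Y$. So the terms of (3.1) with $Z\ne O$ add up to at most $\sqrt{\rho\,w_\infty(X)\cdot\rho'\,w_\infty(Y)}$ in absolute value.

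Summing these bounds with the Cauchy–Schwarz inequality gives (6.1). For $F=\chi^2$ we have $F_0=1$ and $w(X)=K-1$, so equality holds.

When $K'=K$, apply (6.1) to the index of Lemma 2:
$$d^2=2\big[w(X)-(F-F_0)\big]\ge2w(X)(1-\rho).$$
This is (6.2). □

For arbitrary cluster sizes, bounding $M^{\otimes m}$ by $\sigma^m$ as in Witsenhausen (1975) gives
$$|F-F_0|\le\sigma(X,Y)\sqrt{w(X)w(Y)}.$$
For disconnected pairs $\sigma=1$, and this is the Cauchy–Schwarz inequality.

**Corollary 14** *On the balanced clusterings with $K\ge2$ clusters, suppose that a Euclidean distance satisfies $\alpha\,d_{ME}\le d^2\le\beta\,d_{ME}$ with $\alpha>0$. Then $\beta/\alpha\ge2$. The value 2 is attainable if and only if $d$ is a positive multiple of $d_{\chi^2}$.*

On this class $d_H=d^2_{\chi^2}/K^2$, so the two distances studied by Meilă (2012) coincide up to scale.

*Proof* Here $d_{ME}(X,X_t)=(1-t)(1-1/K)$. Taking $t=0$ and $t\uparrow1$ in (3.7) gives
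$$\alpha(1-1/K)\le2w(X),\qquad \beta(1-1/K)\ge2\mu(X).$$
Since $w_1(X)=0$, we have $\mu(X)\ge2w(X)$, and so $\beta/\alpha\ge2$.

Equality forces $w_m(X)=0$ for $3\le m\le\infty$. A centered, permutation invariant function of two labels is a fixed vector times $K\,1_{\{x_1=x_2\}}-1$. Therefore $d^2$ is a multiple of $K-\chi^2$.

Conversely, the matrix $(Kp_{xy})$ is doubly stochastic, hence an average of permutation matrices. As in Marcus and Ree (1959), this gives
$$\chi^2=K\sum_{x,y}p_{xy}(Kp_{xy})\le K(1-d_{ME}).$$
With optimally matched labels, $\chi^2\ge\sum_x(2Kp_{xx}-1)=K-2Kd_{ME}$, which is a case of Theorem 19 of Meilă (2012). Thus $Kd_{ME}\le d^2_{\chi^2}\le2Kd_{ME}$. □

## 7 Distances that cannot be made Euclidean

One might hope to repair a non-Euclidean distance by taking a power or an exponential of it. This fails for $d_{ME}$. It also fails for the variation of information $VI$ (Meilă 2007). On balanced clusterings with $K$ clusters, $VI=2(\log K-MI)$, where $MI=\sum_{x,y}p_{xy}\log(K^2p_{xy})$ is the mutual information.

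**Theorem 15** *Let $\mathcal C$ be the class of balanced clusterings with $K\ge3$ clusters. Let $F$ be a positive definite index or a squared Euclidean distance on $\mathcal C$. Suppose that*

1. *$F=\psi(d_{ME})$ for some function $\psi$, or*
2. *$F=\psi(MI)$ for a function $\psi$ that is continuous on $[0,\log K)$.*

*Then $F$ is constant on connected pairs. In particular, for every $a>0$, neither $d_{ME}^{\,a}$ nor $VI^a$ is Euclidean, and neither $e^{-a\,d_{ME}}$ nor $e^{-a\,VI}$ is positive definite.*

The reason is that positive definiteness forces smoothness.

**Lemma 16** *Fix the cluster sizes of $X$ and $Y$. Let $\mathcal U$ be the set of real matrices with these marginals whose operator, defined as in Definition 3, has norm less than 1 on $L_0(X)$. This set is convex and relatively open, and it contains all connected nonnegative tables. On connected pairs, every positive definite index agrees with a real analytic function $\tilde F$ on $\mathcal U$.*

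*Proof* For connected pairs, (3.1) is $\sum_m\langle M^{\otimes m}\phi_{X,O,m},\phi_{Y,O,m}\rangle$. The $m$-th term is a polynomial in the table. It is bounded by $\|M|_{L_0(X)}\|^m\|\phi_{X,O,m}\|\|\phi_{Y,O,m}\|$, also for complex tables. So the series converges uniformly on the complex unit ball, and its sum is analytic in the interior. □

*Proof of Theorem 15* On a class with a single profile, the index of Lemma 2 is a constant minus $d^2/2$. So we may assume that $F$ is positive definite.

*Case 1.* For a permutation $\pi$, let $\mathcal A_\pi$ be the space of matrices $A$ with zero marginals and $\sum_xA_{x\pi(x)}=0$. The positive tables for which $\pi$ is the only optimal matching form a nonempty open set. On this set, $d_{ME}$ is constant in the directions of $\mathcal A_\pi$.

For rational $A\in\mathcal A_\pi$, the derivative of $\tilde F$ in the direction $A$ therefore vanishes at all rational points of that open set. By analyticity it vanishes on all of $\mathcal U$.

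For $K\ge3$, a transposition acts on $L_0(X)$ with both eigenvalues $+1$ and $-1$, so it is not proportional to the identity. The hyperplanes $\mathcal A_\pi$ for these two permutations are thus distinct, and together they span all directions. Hence $\tilde F$ is constant.

*Case 2.* By continuity, $\tilde F=\psi(MI)$ on all connected nonnegative real tables.

Along the tables of the pairs $(X,X_t)$, extended to real $0<t<1$, the function $MI$ is analytic and strictly convex in $t$. Its derivative at $t=0$ is zero. So it maps $(0,1)$ onto $(0,\log K)$ with positive derivative. It follows that $\psi$ is analytic on $(0,\log K)$.

For $0<s<1$, let $q^s$ be the table with entries $s/K$ at $(x,x)$, entries $(1-s)/K$ at $(x,x+1\bmod K)$, and zeros elsewhere. It is connected and has $K^2-2K>0$ zero entries. Mix it with the uniform table, giving the latter weight $\varepsilon$. Then $\tilde F$ changes by $O(\varepsilon)$, whereas $MI$ changes by
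$$(1-2/K)\,\varepsilon\log\varepsilon+O(\varepsilon).$$
Hence $\psi'(MI(q^s))=0$. The values $MI(q^s)$ fill an interval inside $(0,\log K)$, so $\psi$ is constant on $[0,\log K)$. □

## 8 Concluding remarks

A Euclidean distance defined by the normalized confusion matrix can use three kinds of information about a clustering: its cluster sizes, its behaviour on finite random samples, and its exact unions of clusters. This description explains the local equivalences found by Meilă (2012). The bound on $d_{ME}$ needs only that the distance be Euclidean and separating. At fixed cluster sizes, the reverse bound holds exactly when the total order is finite, as it is for distances that sample two points.

For cluster validation, Corollary 14 shows that on balanced clusterings no other Euclidean distance of this kind follows $d_{ME}$ more closely than $d_{\chi^2}$. We have not identified the best choice for unequal cluster sizes.

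The results can also be read as statements about finite-valued random variables with rational probabilities. They describe every measure of association that is invariant under relabelling and always yields positive semidefinite matrices.

Finally, we have assumed that an index is unchanged when every data point is replicated the same number of times. Some indices in use, such as the finite sample adjusted Rand index, also depend on $n$. Suppose that $F_n$ is a positive definite kernel on the clusterings of $n$ points, invariant under permutations of the points. Any finite pointwise limit of the $F_n$ along a subsequence of the factorials is a positive definite index, and our theorems apply to that limit. They give no error bound at a fixed $n$, and finding one remains open.
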